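# Convergence of pure-strategy fictitious play is not semialgebraic in 3×3 games and is PSPACE-hard in 3×4 games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game has the fictitious play property (FPP) if fictitious play approaches Nash equilibrium from all initial beliefs. Wu, Mu and Yang proposed to complete the characterization of 3×3 games with FPP by treating games with exactly one internal indifferent point, and then to move on to 3×m games. We prove that no finite algebraic characterization exists. The set of 3×3 games with FPP is not semialgebraic, even up to a null set and even within that class. We also prove that deciding FPP is PSPACE-hard for nondegenerate 3×4 games with payoffs written in binary.

Both results hold for discrete-time play with arbitrary initial weights, for continuous-time play with pure best responses, and for the differential inclusion from almost every initial belief. The proofs use an exact return mapping in which a spiral of best responses performs an integer division. The same mapping shows that 3×3 games can realize every self-map of a finite set.

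## 1 Introduction

In fictitious play (FP), each player repeatedly chooses a best response to the opponent's empirical distribution [1]. The beliefs approach Nash equilibrium (NE) in zero-sum games [2], potential games [3], nondegenerate 2×n games [4] and several classes with strategic complementarities [5]. They can cycle in 3×3 games [6], where chaotic orbits also occur [7, 8].

The basic question is therefore which games have the fictitious play property (FPP), and 3×3 is the first open size. Wu, Mu and Yang [9] sort 3×3 games by their two *indifferent points*, the beliefs at which all three actions of a player earn the same payoff. They state a convergence theorem for games in which neither point lies in its simplex. They single out games with exactly one internal indifferent point (IIP) as the case missing from a complete characterization, and they propose 3×m games as the next step.

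For a fixed size, every class named above is semialgebraic, that is, described by finitely many polynomial conditions on the payoffs. So is any condition on the position of indifferent points or on the arrangement of best response regions. We show that no finite list of such conditions can be complete. There are three results.

1. We give a rational curve $\Gamma_s$ of 3×3 games with exactly one IIP, along which FPP fails at integers $s$ and holds at half-integers. Both behaviors survive all small changes of the payoffs. Hence FPP is not semialgebraic, even for generic 3×3 games.
2. Deciding FPP is PSPACE-hard for 3×4 games with binary payoffs.
3. Every self-map of a finite set is realized by FP in some 3×3 game. In particular, the number of attracting cycles of a 3×3 game is unbounded.

Here FPP means any of the three versions in Definition 2.1. We make no claim about the version that quantifies over all mixed solutions of the differential inclusion, or about the version that allows only an empty initial history.

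The mechanism is as follows. FP can wind many times around a 2×2 block while a third action catches up by the same amount in each turn. The number of turns is then a rounded quotient of two payoff differences. One such spiral makes convergence depend on whether an interval contains an integer. Two spirals in succession compute the fractional part of $\Lambda/(n+j)$ for a variable integer $j$, and a whole program can be stored in the constants $\Lambda$ and $n$.

Several ingredients are known. Four-cycles were analyzed in [10], linear return maps in [11], and the winding near points where both players are indifferent in [7, 8]. The passage between discrete and continuous time follows [12, 13]. Proving non-semialgebraicity by infinite alternation along a curve is the method Kozyakin used for the stability of matrix products [14].

The closest work on complexity concerns different questions. Biggar and Papadimitriou [15] test in polynomial time whether a *given* periodic sequence of profiles is stable. Brandt, Fischer and Harrenstein [16] show that FP can be exponentially slow in the size of the input. For replicator dynamics, Turing completeness [17] and noncomputable basin probabilities [18] are known in larger games.

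We use neither the convergence theorem of [9] nor its projection. A central projection rescales the two players' speeds by different factors, so we work with cumulative payoffs instead.

Section 2 fixes the definitions. Section 3 states the results, computes the return mapping and gives the proofs. Section 4 discusses their scope, and Section 5 concludes.

## 2 Preliminary

### 2.1 Games and Indifferent Points

Let $\Gamma=(A,B)$ be a bimatrix game and let $\Delta=\Delta_A\times\Delta_B$ be its space of beliefs. We write $\operatorname{BR}_A(Y)$ for the set of unit vectors $e_i$ that maximize $(AY)_i$, and define $\operatorname{BR}_B(X)$ from $X^TB$ in the same way. As in [9], a game is *nondegenerate* if every pure strategy has a unique best response. In a 3×3 game, an *IIP* is a mixed strategy against which the opponent's three actions earn the same payoff.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We need three standard facts [19]:

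- Interiors, closures and preimages under rational maps of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior is null.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.

### 2.2 Fictitious Play

At time $t$, the nonnegative weight vectors $X(t)$ and $Y(t)$ each have coordinate sum $t$. The beliefs are $(\mathbf x,\mathbf y)=(X,Y)/t$.

A *discrete-time fictitious play* (DFP) starts at any time $t_0\ge0$ with arbitrary weights, as in [20]. Each step adds an element of $\operatorname{BR}_A(Y)$ to $X$ and, simultaneously, an element of $\operatorname{BR}_B(X)$ to $Y$. Ties are broken arbitrarily, and we interpolate linearly between steps.

A *solution* is a Lipschitz curve on $[1,\infty)$ that satisfies
$$\dot X\in\operatorname{conv}\operatorname{BR}_A(Y),\qquad \dot Y\in\operatorname{conv}\operatorname{BR}_B(X)$$
almost everywhere. It is a *continuous-time fictitious play* (CFP) if $\dot X$ and $\dot Y$ are pure strategies almost everywhere. This includes the continuous processes of [9, 10, 11]. A *play* is a DFP or a CFP.

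**Definition 2.1.** The three versions of FPP require that beliefs approach the set of NE

- (D) in every DFP;
- (C) in every CFP;
- (AE) in every solution, for almost every initial belief.

A game is *convergent* if it satisfies (D) and (C). It is *cycling* if there is a nonempty open set $\mathcal N\subset\Delta$ with two properties. First, its closure contains no NE. Second, every CFP starting in $\mathcal N$, and every DFP starting in $\mathcal N$ with $t_0$ large enough, is in $\mathcal N$ at arbitrarily late times.

**Lemma 2.1.** *Suppose every action is the unique best response to some belief. Then from almost every initial belief there is exactly one solution, and it is a CFP.*

This fact is folklore, and Appendix A gives a proof. Its hypothesis holds in all games constructed below. For these games, convergent implies all three versions of FPP, and cycling excludes all three.

### 2.3 Limits of Plays

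Let $\Gamma_n\to\Gamma$, and let $(X^n,Y^n)$ be a play of $\Gamma_n$. Its *rescaling at time $t_n$* is
$$t\mapsto (X^n,Y^n)(t_nt)/t_n,\qquad t\ge1.$$
For discrete plays we require $t_n\to\infty$. These curves are uniformly Lipschitz, so a subsequence converges locally uniformly.

The limit is a solution of $\Gamma$. Indeed, an action that is not a best response at some time in the limit is unused near that time for large $n$. We call such limits *proper solutions*. Every CFP of $\Gamma$ is proper.

**Lemma 2.2.** *Let $\mathcal K\subset\Delta$ be compact and $\mathcal N\subset\Delta$ open. Suppose every proper solution of $\Gamma$ from $\mathcal K$ is in $\mathcal N$ at some time greater than 2. Then, in all games near $\Gamma$, a play that is in $\mathcal K$ at time $t$ is in $\mathcal N$ at some time greater than $2t$. For DFP, $t$ must exceed a fixed constant.*

*Proof.* Otherwise, rescaling a sequence of counterexamples gives a proper solution from $\mathcal K$ that avoids $\mathcal N$ after time 2. ∎

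## 3 Main Results and Methods

### 3.1 Main Results

**Theorem 3.1.** *There are nondegenerate 3×3 games $\Gamma_s$, $s\ge3$, whose payoffs are rational functions of $s$. Each has exactly one IIP and a unique NE, and:*

1. *if $s$ is an integer, all games near $\Gamma_s$ are cycling;*
2. *if $s-\frac12$ is an integer, all games near $\Gamma_s$ are convergent.*

*Consequently, for each of (D), (C) and (AE), the set of 3×3 games with FPP does not agree up to a null set with any semialgebraic set. The same is true within the games with exactly one IIP.*

**Theorem 3.2.** *Fix a language in PSPACE. From an input word one can compute in polynomial time a nondegenerate 3×4 integer game that is convergent if the word is in the language, and cycling otherwise. Hence each of (D), (C) and (AE) is PSPACE-hard for 3×4 games with binary payoffs.*

**Theorem 3.3.** *Let $\phi$ map a finite set to itself. There are a nondegenerate 3×3 game and disjoint nonempty open sets $\mathcal N_j\subset\Delta$, indexed by that set, such that every solution from $\mathcal N_j$ leaves their union and first returns to it in $\mathcal N_{\phi(j)}$. Each cycle of $\phi$ gives a distinct closed orbit that attracts an open set of beliefs.*

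### 3.2 Return Mapping

All three theorems use games of the form
$$A=\begin{bmatrix}-\kappa&1&-\omega\\0&0&0\\-\kappa&-1&h\end{bmatrix},\qquad
B=\begin{bmatrix}\lambda&0&-\zeta\\-1&0&1\\1&0&-M\end{bmatrix},\tag{1}$$
with positive parameters and $M>1$. Put
$$d=\Big(1+\frac1\kappa\Big)\Big(1-\frac\zeta\lambda\Big),\qquad g=2+\frac2\lambda-d,\qquad \varepsilon=\Big(1+\frac1M\Big)\Big(\frac\omega h-1\Big),$$
$$\gamma=1-\Big(1-\frac1M\Big)\Big(1+\frac1h\Big),\qquad c=(M-1)\Big(\frac1\kappa-1\Big).$$
We specify a game by $M,\kappa,h,d,g,\varepsilon$, since $\lambda,\zeta,\omega$ are rational functions of these. We always assume
$$0<d<1,\quad 0<\gamma\le\tfrac12,\quad 0<|\varepsilon|<\tfrac12,\quad c+1/\gamma\ge2,\quad \omega\ne\zeta.\tag{2}$$

Write $AY=(u,0,v)^T$ and $X^TB=(p,0,q)$. The *central cell* is the set where $u,v,p,q\le0$, so that row 2 and column 2 are both best responses. Under the profile $(2,2)$ the following quantities are constant:
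$$E=-u-p,\quad F=-v-q,\quad G=q-u,\quad \xi=-p-q=E-G,\quad \eta=-u-v=F+G.$$
From (1),
$$\xi=(M-1)X_3-(\lambda-\zeta)X_1,\qquad \eta=2\kappa Y_1+(\omega-h)Y_3.\tag{3}$$
Solving $p=\xi=0$ gives an IIP in the interior of $\Delta_A$. Solving $u=\eta=0$ gives an IIP in the interior of $\Delta_B$ if $\varepsilon<0$. If $\varepsilon>0$, no belief has both $u\ge0$ and $v\ge0$, so the game has exactly one IIP.

We also use two energies:
$$\mathcal E=\max(-u,\lambda u)+\max(-p,\kappa p),\qquad \mathcal F=\max(-v,Mv)+\max(-q,hq).$$
While a solution uses only rows 1, 2 and columns 1, 2, the two terms of $\mathcal E$ have derivatives $\dot u\dot p$ and $-\dot u\dot p$ almost everywhere. Hence $\mathcal E$ is constant. Likewise, $\mathcal F$ is constant while only rows 2, 3 and columns 2, 3 are used.

**Lemma 3.1.** *A proper solution at a state with $u=q=0$ and $v,p<0$ leaves it at once, by playing either $(1,2)$ or $(2,3)$.*

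*Proof.* On a short interval, the approximating rescaled plays use only rows 1, 2 and columns 2, 3. If such a play uses $(1,2)$, then afterwards $u>0>q$, and it keeps using $(1,2)$. The same holds for $(2,3)$, with the signs reversed.

Before that, it uses only $(2,2)$ and $(1,3)$. Each of these moves both $u$ and $q$ toward zero, overshooting by at most one step. So $u,q=o(1)$ during this initial period. The two velocities of $(u,q)$ tend to $(1,1)$ and $(-\omega,-\zeta)$, which are linearly independent. Therefore the initial period has length $o(1)$. ∎

Let $D=(\gamma F-\xi)^+$. We define two kinds of excursion from the central cell.

| Loop | Successive profiles | Durations |
|---|---|---|
| 1-loop | $(1,2),\ (1,1),\ (2,1)$ | $E/\lambda,\ \ E/(\lambda\kappa),\ \ E/\kappa$ |
| 3-loop | $(2,3),\ (3,3),\ (3,2),\ (3,1),\ (2,1)$ | $F/h,\ \ F/(hM),\ \ F/M-D,\ \ D/\kappa,\ \ D/\kappa$ |

A 3-loop is *short* if $D=0$.

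**Lemma 3.2.** *From a central state with $E,F>0$, every solution crosses the central cell and then makes a 1-loop if $G<0$, or a 3-loop if $G>0$. If $G=0$, a proper solution makes one of the two. The 1-loop acts by*
$$E'=E,\qquad F'=F+gE,\qquad G'=G+dE,\tag{4}$$
*and the 3-loop acts by*
$$E'=E+(1-\gamma+\varepsilon)F+4D,\qquad F'=F+cD,\qquad G'=G+\varepsilon F+(4-c)D.\tag{5}$$
*After either loop, the solution passes through the open cell $u,v,p,q<0$. A 3-loop that directly follows a 3-loop is short.*

*Proof.* Suppose $u,q<0$ in the central cell. Then column 3 is unused, so $v$ decreases and row 2 is played. Hence $p$ decreases and column 2 is played. This continues until $u$ or $q$ reaches zero, and the sign of $G$ decides which. Lemma 3.1 covers $G=0$.

At every switch inside a loop, only one player is tied, and that player's payoff difference crosses zero at a nonzero rate. So these switches are forced.

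*The 1-loop* starts at $u=0$, $p=-E$, with $\xi\ge E$. The listed durations are the successive times needed for $p$, $u$ and $p$ to reach zero. The loop ends at $u=-E$, $p=0$. By (3), $\xi$ falls by $dE$ and $\eta$ rises by $(g+d)E$, which gives (4). Row 3 never enters, because $v$ decreases. Column 3 never enters, because $q$ decreases in the first phase and $q=-\xi-p<0$ afterwards.

*The 3-loop* starts at $q=0$, $v=-F$, $p=-\xi$, with $\eta\ge F$. During its first two phases $u,p<0$. After them,
$$q=0,\qquad v=F/M,\qquad v+p=\gamma F-\xi.$$
The sum $v+p$ is constant under $(3,2)$. If $D=0$, then $v$ reaches zero no later than $p$, and the loop ends. Otherwise $p$ reaches zero when $v=D$. The last two phases then end at $p=0$, $v=-D$.

By (3),
$$\xi'=\xi+(1-\gamma)F+cD,\qquad \eta'=\eta+\varepsilon F+4D.$$
Both $\xi$ and $\eta$ are positive in the last three phases, so row 1 and column 3 do not enter there. If $D=0$, conservation of $\mathcal F$ gives $F'=F$. Otherwise $F'=D+\xi'=F+cD$. Now $G'=\eta'-F'$ and $E'=G'+\xi'$ give (5).

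Both loops end with $u,q<0$, so the solution then enters the open cell. Finally, after a 3-loop we have $F'-\xi'\le D$ and $F'\ge(c+1/\gamma)D\ge2D$. Thus $\xi'\ge F'/2\ge\gamma F'$, and the next value of $D$ is zero. ∎

By (4), a run of 1-loops divides $-G$ by $dE$. It leaves the remainder in $G$ and records the integer quotient in $F$.

The exceptional states are covered by the next lemma, which is proved in Appendix B.

**Lemma 3.3.** *Every solution has the following properties.*

1. *From a central state with $E=0<F$, it reaches $u=p=q=0>v$. It then makes a 3-loop, and (5) holds with $E=G=0$.*
2. *Suppose it is at a central state with $F=0<\xi$. If $\varepsilon<0$, it reaches $u=v=q=0>p$ and then makes a 1-loop. If $\varepsilon>0$, it uses only rows 2, 3 and columns 2, 3 from then on.*
3. *If $\xi>0$ whenever column 1 or 2 is a best response, then it reaches the central cell.*

### 3.3 Proof of Main Results, Part I: 3×3 Games with One IIP

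Let $b\ge1$, $0<a\le b$ and $0<\delta\le1/(10b)$. Define $\Gamma(a,b,\delta)$ by
$$M=2,\qquad \kappa=\frac1{b+5},\qquad h=\frac1{1-2a\delta/b},\qquad d=\varepsilon=\delta,\qquad g=\frac1\delta.$$
Then $\gamma=a\delta/b$, $c=b+4$ and $\zeta<1<\omega$, so (2) holds. The game is nondegenerate and has exactly one IIP.

Its NE is unique. Rows 1 and 3 are never both best responses. If row 1 is in the support, then $\xi<0$, so column 2 is unused and $u<0$, a contradiction. There is no NE in which Player A is pure. Hence the support is rows 2 and 3, so $v=0$ and $\xi>0$. This forces
$$\mathbf x^*=\frac{(0,M,1)}{M+1},\qquad \mathbf y^*=\frac{(0,h,1)}{h+1},$$
where $u,p<0$.

**Proposition 3.1.** *Let $\mu(b)=\min_{k=1,2,\dots}(k+b/k)$. If $a>\mu(b)+9b\delta$, all games near $\Gamma(a,b,\delta)$ are cycling. If $a<\mu(b)-9b\delta$, all games near it are convergent.*

*Proof.* **Step 1: counting loops.** Consider a 3-loop that starts with
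$$0\le G\le\delta E,\qquad \theta:=\frac{E}{\delta F}\le1.$$
By (4), this holds whenever the preceding loop was a 1-loop. It also holds when $E=G=0$. With $r=G/(\delta F)\in[0,\delta]$, formula (5) gives
$$-\frac{G'}{\delta F}=(a-b\theta+br)^+-1-r,\qquad 1\le\frac{E'}F\le1+6\delta,\qquad \frac{F'}{E'}\le2.$$
Hence $w=-G'/(\delta E')$ satisfies
$$\big|w+1-(a-b\theta)^+\big|\le7b\delta.\tag{6}$$

Let $k$ be the number of 1-loops that follow. Then $k\ge w$. If $k\ge1$, then also $k\le w+1$, and the next value of $\theta$ satisfies
$$k\le1/\theta_{\rm next}\le k+2\delta.\tag{7}$$
Neither $E$ nor $F$ decreases in any loop, so loops cannot accumulate in finite time.

**Step 2: the cycling case.** Choose $k$ with $a>k+b/k+9b\delta$, and let
$$\mathcal N=\{u,v,p,q<0,\ \ -G>(k-1+b\delta)\,\delta E\}.$$
This set is nonempty, since it contains beliefs close to one with $u=p=0$ and $v,q<0$. On its closure $G\le0$. There $F=\eta-G>0$, since $u=v=0$ is impossible. In particular, the closure does not contain the NE.

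Take a proper solution from the closure. If $E>0$, it makes at least $k$ 1-loops. If $E=0$, Lemma 3.3(1) applies. In both cases the next 3-loop has $\theta\le1/k$, and (6) gives $w>k-1+2b\delta$. So the solution returns to $\mathcal N$, and it does so at arbitrarily late times.

Now apply Lemma 2.2 with $\mathcal K=\overline{\mathcal N}$. Nearby games also have no NE in $\overline{\mathcal N}$, so they are cycling.

**Step 3: proper solutions converge when $a<\mu(b)-9b\delta$.** We first show that every solution reaches the central cell with $F>0$ or with $F=0<\xi$. There are three cases.

- *$u$ rises from a negative value to zero.* Only column 2 raises $u$. So at the first such moment the state is central, with $v<0$ and hence $F>0$.
- *$u\ge0$ forever.* Row 3 is never played, so either $\xi\to-\infty$ or $\mathbf x\to e_2$. In both cases column 2 is eventually unused and $u\to-\infty$, a contradiction.
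- *$u<0$ from some time on.* Row 3 is played for an infinite total time, since otherwise $\mathbf x\to e_2$ and $v\to\infty$. Thus eventually $\xi>0$, and Lemma 3.3(3) applies.

By Lemmas 3.2 and 3.3, a proper solution then either uses only rows 2, 3 and columns 2, 3, or makes loops forever. If two 3-loops are consecutive, the second is short and leaves $G>0$. All later loops are then short 3-loops.

Suppose there are infinitely many 1-loops. They must come in runs of lengths $k_1,k_2,\dots\ge1$, separated by single 3-loops. For $i\ge2$, (6) and (7) give
$$k_{i+1}\le(a-b/k_i)^++9b\delta<k_i,$$
which is impossible.

So only rows 2, 3 and columns 2, 3 are used in the end. The function $V=\mathcal F+x_1+y_1$ on $\Delta$ vanishes only at the NE, and $tV$ is eventually constant. Hence the solution converges.

**Step 4: plays of nearby games converge.** Choose $\rho>0$ such that row 1 and column 1 are not best responses on $\{V\le4\rho\}$. The same holds for a nearby game $\Gamma'$. Define $V'$ from the payoff differences of $\Gamma'$ in the same way as $V$. We may assume $|V'-V|<\rho$. Then $tV'$ is constant along every solution of $\Gamma'$ in $\{V'\le3\rho\}$, and the zero of $V'$ is an NE.

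Apply Lemma 2.2 with $\mathcal K=\Delta$ and $\mathcal N=\{V<\rho\}$. Every play of $\Gamma'$ has $V'<2\rho$ at arbitrarily late times. This proves convergence for CFP. For DFP, rescaling at these times gives $\liminf V'=0$.

If $\limsup V'>0$, then for some $\rho'\in(0,\rho)$ the function $V'$ rises from $\rho'$ to $2\rho'$ infinitely often. Rescale at the last moment of each rise at which $V'=\rho'$. The limit solution starts with $V'=\rho'$ and has $V'\ge\rho'$ on an interval. This contradicts the constancy of $tV'$. ∎

*Proof of Theorem 3.1.* Let
$$\Gamma_s=\Gamma\Big(2s+\frac1{8s},\ s^2,\ \frac1{200s^3}\Big).$$
We have $\mu(s^2)-2s=\min_k(k-s)^2/k$. This equals $0$ at integers and $1/(4s+2)$ at half-integers. For $s\ge3$,
$$\frac1{8s}>\frac9{200s},\qquad \frac1{4s+2}-\frac1{8s}>\frac9{200s}.$$
So Proposition 3.1 gives statements 1 and 2.

Suppose a semialgebraic set $\mathcal S$ agrees almost everywhere with a version of FPP on the games with exactly one IIP. These games include a neighborhood of each $\Gamma_s$. The set
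$$\{s\ge3:\ \Gamma_s\in\overline{\operatorname{int}\mathcal S}\}$$
is then semialgebraic. It contains every half-integer in its range and no integer, which is impossible. ∎

### 3.4 Proof of Main Results, Part II: Finite Maps in 3×3 Games

When $\varepsilon<0$, the short 3-loops form a second spiral. We use it to evaluate integer maps.

Let $O_R$ be the set of odd integers in $[1,R]$, and put $C=2R^2$. A *table map* is a map $\psi:O_R\to O_R$ of the form
$$\psi(j)=\sum_{i=1}^r\psi_i(j\bmod m_i),$$
where the $m_i$ are primes and the $\psi_i$ are explicitly listed integer tables. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 3.4.** *Given $R$ in binary and the tables of $\psi$, one can compute in polynomial time integers $n\ge100C$ and $\Lambda\ge n^3$ such that*
$$\Big\|\frac{\Lambda}{n+j}+\frac{\psi(j)}C\Big\|\le\frac1{10C}\qquad(j\in O_R).\tag{8}$$

*Proof.* The first step is the classical expansion of a periodic function [21]. Let $S$ be the shift on sequences. For a prime $m$ we have $(S-1)^m\equiv S^m-1\pmod m$. So if $f$ is an $m$-periodic integer sequence, then $(S-1)^{ms}f$ is divisible by $m^s$. Newton's formula gives
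$$f(j)\equiv\sum_{\nu<ms}\big((S-1)^\nu f\big)(0)\binom j\nu\pmod{m^s}.$$
Thus $f(j)/m^s$ agrees modulo 1 with a rational polynomial of degree less than $ms$.

Take the least $s$ with $r2^{-s}\le1/(20C)$. Apply this to $f_i=\lfloor m_i^s\psi_i/C\rfloor$, sum the resulting polynomials and change the sign. Then add $j^\nu$, where $\nu\ge4$ is the least even number exceeding the degree. We obtain a monic rational polynomial $Q$ with
$$\|Q(j)+\psi(j)/C\|\le1/(20C).$$

Let $H$ be the sum of the absolute values of its coefficients. Let $n$ be the least multiple of their common denominator with $n\ge100CHR^{\nu+1}$, and put
$$\Lambda=nQ(-n)\ge n^\nu.$$
The polynomial $nQ$ has integer coefficients, so $n+j$ divides $nQ(-n)-nQ(j)$. Therefore
$$\frac\Lambda{n+j}\equiv Q(j)-\frac{jQ(j)}{n+j}\pmod1.$$
The last term has absolute value at most $1/(100C)$, which proves (8). All degrees and bit lengths are polynomial in the size of the input. ∎

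Define the game $\Gamma_\psi$ by
$$M=2n-\tfrac12,\qquad \kappa=4n-3,\qquad h=2n\kappa,\qquad g=4n,$$
$$\varepsilon=-\frac{n+1}{\Lambda+n-1},\qquad d=\frac{2n|\varepsilon|}{C\Lambda}.$$
Then $\gamma=1/(2n)$, $c=2-2n$ and $d\le4/(Cn\Lambda)$. Also $1/(2n)\le\lambda<1<\omega$, so (2) holds.

Put $\sigma=D/\xi$. A *round* starts with a 3-loop from a state with $E>0$, $0\le G\le dE$ and $\sigma\ge1$. It consists of a maximal run of 3-loops followed by a maximal run of $k$ 1-loops. Its *output* is $2k-1$.

By (4), every 3-loop that follows a 1-loop starts a round, because then $F\ge4nE\ge4n\xi$. Primes now denote values at the end of a round.

**Proposition 3.2.** *Every round of a proper solution is finite and has the following properties.*

1. *We have $\xi'\ge\Lambda\xi$. If the output $j'$ is at most $R$, then $j'<\sigma'<j'+1/\Lambda$.*
2. *If $j\le\sigma\le j+1/\Lambda$ with $j\in O_R$, then the output is $\psi(j)$ and $dE'/4<G'<3dE'/4$. The sequence of loops depends only on $j$, and $G\ne0$ after each loop.*

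*Proof.* Initially $F=2n(\sigma+1)\xi$. By (5), the first 3-loop gives
$$F_1=2(\sigma+n)\xi,\qquad G_1=(\chi-1)|\varepsilon|F_1,\qquad \chi=\frac{\Lambda\sigma}{n+\sigma}+\frac G{|\varepsilon|F_1}.\tag{9}$$
The last term lies in $[0,1/n]$, since $G\le2d\xi$. Also $F_1/2\le\xi_1\le F_1$.

The remaining 3-loops are short. Each leaves $F$ unchanged, lowers $G$ by $|\varepsilon|F_1$, and raises $\xi$ by $(1-\gamma)F_1$. If there are $l$ 3-loops in total, they end with
$$G=-\vartheta|\varepsilon|F_1,\qquad \vartheta=l-\chi\in[0,1].$$
The 1-loops preserve $E=\xi+G$. Hence
$$\Big|\frac{E'}{F_1}-(1-\gamma)\chi\Big|\le1,\qquad\text{and in particular}\qquad \frac{E'}{F_1}\ge\frac{2\Lambda}{3n}.\tag{10}$$

The number $k$ of 1-loops satisfies
$$\frac{G'}{dE'}=k-w\in[0,1],\qquad w=\frac{C\Lambda F_1}{2nE'}\,\vartheta,\tag{11}$$
and (4) gives
$$\sigma'+1=\frac{2k+F_1/(2nE')}{1-G'/E'}.$$
By (9) and (10), $\xi'\ge(1-d)E'\ge\Lambda\xi$. If $j'=2k-1\le R$, then
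$$0<\sigma'-j'\le\frac{3/(4\Lambda)+2kd}{1-d}<\frac1\Lambda.$$
This proves statement 1.

Under the hypothesis of statement 2, (9) gives $0\le\chi-\Lambda j/(n+j)\le2/n$. Multiply (8) by $j$. Modulo 1, the number $-\chi$ is then within
$$\frac j{10C}+\frac2n\le\frac j{8C}$$
of $j\psi(j)/C$. The latter lies in $[j/C,1/2]$. So $\chi$ is not an integer, $l$ depends only on $j$, and
$$|C\vartheta/j-\psi(j)|\le1/8.$$

By (10), the ratio $nE'/(\Lambda jF_1)$ differs from 1 by at most $2R/n$. Thus (11) gives
$$\Big|w-\frac{\psi(j)}2\Big|\le\frac1{16}+\frac{2R^2}n<\frac14.$$
Since $\psi(j)$ is odd, $k=(\psi(j)+1)/2$ and $1/4<k-w<3/4$. ∎

For $j\in O_R$, define the cone
$$K_j=\{(E,F,G):\ E>0,\ \ dE/4\le G\le3dE/4,\ \ j\le\sigma\le j+1/\Lambda\}.$$
Let $\mathcal N_j$ consist of the beliefs with $u,v,p,q<0$ and $(E,F,G)\in\operatorname{int}K_j$. Both IIPs are interior, so $(u,v,p,q)$ takes all sufficiently small values. Hence $\mathcal N_j$ is nonempty.

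By Proposition 3.2, the solution from a central state in $K_j$ is unique, and one round maps $K_j$ linearly into $\operatorname{int}K_{\psi(j)}$.

*Proof of Theorem 3.3.* Identify the finite set with some $O_R$. Then $\phi$ is a table map, with a single prime $m_1>R$. Take the game $\Gamma_\phi$ and the sets $\mathcal N_j$ above. Intermediate visits to the central cell during a round have $D=0$ or $G<0$, so they avoid all these sets. This proves the first statement.

Along a cycle of $\phi$, the composed linear map sends $K_j$ into its interior. By Birkhoff's theorem [22], it has an eigenvector that attracts every direction in $K_j$. Its eigenvalue $\rho$ exceeds 1 by Proposition 3.2(1).

Up to a common factor, the durations of the profiles in the $i$th period are therefore asymptotic to $\rho^i$ times fixed numbers. So the beliefs approach one closed polygon. This polygon meets exactly the sets $\mathcal N_j$ that belong to the cycle. ∎

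### 3.5 Proof of Main Results, Part III: 3×4 Games

**Lemma 3.5.** *Fix a language in PSPACE. From a word one can compute in polynomial time integers $J\ge15$ and $R\ge6J$, and a table map $\psi$ on $O_R$, with the following properties. If the word is in the language, every orbit of $\psi$ at some time exceeds $6J$. Otherwise, some orbit stays at most $J$.*

*Proof.* Take a deterministic polynomial-space machine for the language. Define a Boolean circuit $f$ on strings that consist of a flag, a counter and a configuration. The counter can exceed the number of configurations.

- The new flag is 1 exactly when the configuration is accepting.
- A full counter is reset to zero, and the initial configuration for the word is restored.
- Otherwise the counter and the machine advance one step. Invalid and halting configurations stay fixed.

If the word is accepted, every orbit of $f$ resets and then raises the flag. If not, the orbit of the initial string never raises it.

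Arrange the circuit in $L$ layers of AND, OR, NOT and COPY gates, each with at most two inputs from the preceding layer. Identify the output layer with the input layer, and update all gates simultaneously. In this network, the input layer at time $t+L$ is the image under $f$ of the input layer at time $t$.

In the accepting case, every orbit of the network therefore raises the flag. In the other case, initialize the layers with the evaluation of the circuit on the initial string. The flag then stays 0.

Number the gates $1,\dots,r$, with the flag first. Let $m_1,\dots,m_r$ be the first $r$ odd primes, and let $\Pi$ be their product. Let $I_i\in[0,2\Pi)$ be the even integer congruent to 1 modulo $m_i$ and to 0 modulo the other primes.

The new value of gate $i$ is a function $f_i$ of the number of its inputs that equal 1. Extend $f_i$ by zero to the remaining residues modulo $m_i$, and put $\beta_i(j)=f_i(j\bmod m_i)$. Set $J=5r\Pi$, $R=7J\Pi$ and
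$$\psi(j)=\Pi+\sum_{\text{wires }i\to i'}\beta_i(j)\,I_{i'}+6J\Pi\,\beta_1(j).\tag{12}$$

This is a table map. Its residue modulo $m_{i'}$ counts the active inputs of gate $i'$. Hence $\beta(\psi(j))$ is the network state that follows $\beta(j)$. Moreover, $\psi(j)\le J$ if the flag $\beta_1(j)$ is 0, and $\psi(j)>6J$ otherwise.

This proves the accepting case. In the other case, substitute the first state of the flag-free network orbit for $\beta(j)$ in (12). The resulting integer has an orbit that stays at most $J$. ∎

*Proof of Theorem 3.2.* Take $\psi$ from Lemma 3.5 and form $\Gamma_\psi$. Put
$$T=\frac{\lambda X_1}{1+1/\kappa},\qquad\text{so that}\qquad \xi=(M-1)X_3-dT.$$
Each 1-loop raises $T$ by $E$, and 3-loops leave it unchanged. By Proposition 3.2(1), a round with $k$ 1-loops satisfies
$$k\le\frac{T'}{\xi'}\le\frac1\Lambda\cdot\frac T\xi+\frac k{1-d}.\tag{13}$$

Add a fourth column whose cumulative payoff to Player B is the following linear form in $X$:
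$$q_4=40n^2(T-J\xi)-2X_2.$$
Let $z=q_4-\max(p,0,q)$. Row 1 raises $z$ at rate at least 1, and rows 2 and 3 lower it at rate at least 1.

Let $L$ be the least integer that is at least twice the absolute value of every payoff defined so far. Give Player A the payoffs $(L(L+3),0,0)^T$ in column 4, and let $u$ include this contribution.

The new game is nondegenerate, and $(1,4)$ is a strict NE. Clearing denominators does not affect FP. The whole construction takes polynomial time.

**Step 1: a rejected word gives a cycling game.** Fix an orbit of $\psi$ that stays at most $J$. Let $\mathcal N$ consist of the beliefs with $u,v,p,q<0$, $T<J\xi$, and $(E,F,G)\in\operatorname{int}K_j$ for some $j$ in this orbit.

Along the orbit $k\le(J+1)/2$, so (13) gives
$$\frac{T'}{\xi'}\le\frac1\Lambda\cdot\frac T\xi+\frac{2J}3.\tag{14}$$
Iterating (14) in $\Gamma_\psi$ shows that $\mathcal N$ is nonempty.

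On $\overline{\mathcal N}$ we have $X_2>0$, because $p\le0$. We also have $\xi>0$. Otherwise $T=0$ and $X_1=X_3=0$, contradicting $q\le0$.

During a round, $T-J\xi$ is first nonincreasing and then nondecreasing. For a round from $\overline{\mathcal N}$, it is nonpositive at the start and, by (14), negative at the end. So $q_4<0$ throughout, and column 4 is never a best response.

The solution from each point of $\overline{\mathcal N}$ is therefore unique and returns to $\mathcal N$ at arbitrarily late times. Its beliefs are not constant, so its starting point is not an NE. By Lemma 2.2, the game is cycling.

**Step 2: a play that is not absorbed in $(1,4)$ eventually avoids column 4.** Put $u^*=u-\max(0,v)$. Absorption occurs as soon as $u^*>0$ and $z>0$. It also occurs if column 4 is always played.

In a DFP, suppose column 4 is played at some step but not at the preceding one. Then $z$ did not decrease in the preceding step, so row 1 was played there. After the step with column 4,
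$$u^*\ge L(L+2),\qquad z\ge-L.$$
A step lowers $u^*$ by at most $L$. So row 1 is played for the next $L+1$ steps, after which $u^*,z>0$.

In a CFP, suppose $z$ rises from zero and is positive on an interval. Column 4 is played on that interval, so $u^*$ increases strictly. Row 1 must also be played there, since $z$ has risen. Again the play is absorbed. Finally, the times at which $z=0$ form a null set, since no pure row gives $\dot z=0$.

In both cases, an unabsorbed play eventually uses only the first three columns, and its rescaled limits have $z\le0$.

**Step 3: an accepted word gives a convergent game.** Suppose some play is not absorbed, and rescale it at times tending to infinity. The limit is a solution of $\Gamma_\psi$ with $z\le0$. The proof of Lemma 3.1 applies to it, since the approximating plays avoid column 4. Hence Lemma 3.2 and Proposition 3.2 apply as well.

Whenever column 1 or 2 is a best response, $q\le\max(p,0)$, and so $X_2\le M(X_1+X_3)$. We also have
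$$\max(p,0)\le X_1+X_3\le\xi+5nT.$$
At such times, $z\le0$ gives
$$40n^2(T-J\xi)\le(2M+1)(X_1+X_3)\le4n\xi+20n^2T.$$
It follows that
$$\xi>0,\qquad T\le3J\xi.\tag{15}$$
Here $\xi=0$ is excluded because it would force $X=0$.

By Lemma 3.3, the solution reaches a central state with $E,F>0$. Short 3-loops lower $G$ by a fixed amount, and 1-loops raise it by a fixed amount. So from some time on the solution consists of rounds.

By (13) and (15), every round has $k\le3J$, so every output is less than $6J\le R$. By Proposition 3.2, successive outputs form an orbit of $\psi$. This contradicts Lemma 3.5. Hence every play is absorbed in $(1,4)$. ∎

## 4 Further Discussion

### 4.1 Comparison

Chaotic orbits [8] do not by themselves prevent a finite description of the games with FPP, since they may occur only where FPP already fails for a simple reason. Theorem 3.1 concerns the boundary of FPP itself. Its size is minimal, because nondegenerate 2×n games have FPP [4].

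For a fixed sequence of profiles, the spectral test of [15] is a semialgebraic condition on the payoffs. Theorem 3.1 shows that testing any fixed finite list of sequences cannot decide FPP for generic 3×3 games. The proof also applies to sets definable in any o-minimal expansion of the real field. Thus allowing exponentials and logarithms in the criterion does not help.

### 4.2 Scope of the Results

The convergence statements cover every DFP, including those with an empty initial history. The cycling statements for DFP use large initial weights. We have not proved the theorems for the version of FPP that allows only an empty history.

A mixed solution of the differential inclusion can remain for a while at the tie in Lemma 3.1. Plays and their limits cannot, and by Lemma 2.1 such solutions start from a null set. Our theorems do not cover the version of FPP that requires these solutions to converge as well.

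## 5 Conclusions

For the three versions of FPP in Definition 2.1, the 3×3 games with one IIP admit no finite algebraic classification, and with one more column the decision problem is PSPACE-hard. Both facts come from the ability of FP to count its turns around a 2×2 block.

Three questions remain open here. Is FPP already computationally hard for 3×3 games? Our computation takes place in a 3×3 game, but it needs the fourth column to stop. Is FPP decidable for 3×4 games? And is the version that quantifies over all mixed solutions semialgebraic in size 3×3?

## Appendix A: Proof of Lemma 2.1

By the hypothesis, the payoff vectors of a player's actions are distinct and no three are collinear. So the states with a triple tie, or with ties for both players, have codimension at least two.

Follow the pure best responses from an initial belief without ties. At a tie between two actions of one player, the opponent's action is locally constant. Hence the tie is crossed transversally, and the crossing is unique both forward and backward in time. The flow through such ties is injective and piecewise affine. It preserves volume in the coordinates $(X,Y)$, because each switch contributes a shear.

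For each finite sequence of switches, the initial beliefs that next meet a multiple tie form a null set. There are only countably many such sequences.

The integral over initial beliefs of the number of switches before a given time is at most the flux through the tie hyperplanes up to that time. This flux is finite. So for almost every initial belief, switches do not accumulate either. ∎

## Appendix B: Proof of Lemma 3.3

**1.** Here $u=p=0$. While $q<0$, column 3 is unused, so $v$ decreases and row 3 is unused. Conservation of $\mathcal E$ keeps $u=p=0$. The equation $\dot p=0$ then gives $\dot q=(\lambda-\zeta)/(1+\lambda)>0$. Thus the solution reaches $u=p=q=0>v$.

From there, as long as $v<0$, (3) gives $\xi\le0$. So column 2 is a best response only when $p=q=0$. These times form a null set, because no mixture of rows 1 and 2 has $\dot p=\dot q=0$. Hence $u$ decreases strictly, row 2 is played, and so is column 3. The calculation of the 3-loop in Lemma 3.2 now applies unchanged.

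**2.** Here $v=q=0>p$. While $u<0$, conservation of $\mathcal F$ keeps $v=q=0$. The equations $\dot v=\dot q=0$ give
$$\dot p=\frac{1-M}{1+M}<0,\qquad \dot u=\frac{h-\omega}{1+h}.$$
If $\varepsilon>0$, then initially $u<0$, and this motion continues forever.

If $\varepsilon<0$, the solution reaches $u=v=q=0>p$. From there, as long as $p<0$, (3) gives $\eta\le0$. So row 2 is a best response only when $u=v=0$. These times form a null set, because no mixture of columns 2 and 3 has $\dot u=\dot v=0$. Hence $q$ decreases strictly, column 2 is played, and so is row 1. This starts a 1-loop.

**3.** Column 3 cannot be the only best response forever, since row 3 would eventually be played and $q\to-\infty$. So at some time $q\le\max(p,0)$.

As long as row 2 is not a best response, $p$ increases and $q$ decreases, so this inequality persists. This cannot last forever, since column 1 would eventually be played and $u,v\to-\infty$. We therefore reach a state with $u,v\le0$ and $q\le\max(p,0)$.

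If $p\le0$, this state is central. Otherwise $\xi>0$ gives $q<-p$. The profile $(2,1)$ is then played until $p=0$, which is a central state. ∎

## References

[1] G. W. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, Wiley, 1951.

[2] J. Robinson. An iterative method of solving a game. *Annals of Mathematics* 54, 1951.

[3] D. Monderer and L. S. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory* 68, 1996.

[4] U. Berger. Fictitious play in 2×n games. *Journal of Economic Theory* 120, 2005.

[5] U. Berger. Two more classes of games with the continuous-time fictitious play property. *Games and Economic Behavior* 60, 2007.

[6] L. S. Shapley. Some topics in two-person games. In *Advances in Game Theory*, Princeton University Press, 1964.

[7] C. Sparrow, S. van Strien and C. Harris. Fictitious play in 3×3 games: the transition between periodic and chaotic behaviour. *Games and Economic Behavior* 63, 2008.

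[8] S. van Strien and C. Sparrow. Fictitious play in 3×3 games: chaos and dithering behaviour. *Games and Economic Behavior* 73, 2011.

[9] Z. Wu, Y. Mu and X. Yang. On the convergence of fictitious play algorithm in repeated games via the geometrical approach. arXiv:2412.19216, 2024.

[10] D. Monderer and A. Sela. Fictitious play and no-cycling conditions. Working paper, 1997.

[11] V. Krishna and T. Sjöström. On the convergence of fictitious play. *Mathematics of Operations Research* 23, 1998.

[12] C. Harris. On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior* 22, 1998.

[13] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44, 2005.

[14] V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. *Automation and Remote Control* 51, 1990.

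[15] O. Biggar and C. Papadimitriou. Computing stable limit cycles of learning in games. arXiv:2602.11315, 2026.

[16] F. Brandt, F. Fischer and P. Harrenstein. On the rate of convergence of fictitious play. *Theory of Computing Systems* 53, 2013.

[17] G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. *ACM Conference on Economics and Computation*, 2023.

[18] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944, 2026.

[19] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] D. Fudenberg and D. K. Levine. *The Theory of Learning in Games*. MIT Press, 1998.

[21] K. Mahler. An interpolation series for continuous functions of a p-adic variable. *Journal für die reine und angewandte Mathematik* 199, 1958.

[22] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society* 85, 1957.
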